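# A Cube-Root Law for Learning in Large Anonymous Games with Convergent Best Replies

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage learning reaches approximate equilibrium in large anonymous games in which every $\eta$-best-reply sequence from the uniform distribution converges. We determine how fast any learning rule can do so. The population is infinite, payoffs are noisy, and agents share a clock but no randomness. The number of actions, the Lipschitz constant, and the (small) target accuracy are fixed. When agents see only their own payoffs, stage learning needs $\Omega(\eta^{-3})$ rounds for every choice of exploration rate and stage length, while the optimal worst-case time is $\Theta(\eta^{-1})$. Noisy reports of the payoffs of all actions reduce the optimum to $\Theta(\eta^{-2/3})$. Seeing one random agent's action per round reduces it to $\Theta(\log(1/\eta))$. These are cases of one formula, which is tight up to constant factors for all frequencies of the two kinds of information.

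## 1. Introduction

A designer who lets the agents of a large system learn their behavior needs to know when the learning will be over. Kash, Friedman, and Halpern [9] identified a class of games where a finite time suffices even with infinitely many agents. These are the anonymous games in which best-reply dynamics converge although each reply may fall short of optimal by some margin $\eta$. Their agents use *stage learning*: they hold an action for a stage, explore occasionally, and then adopt the action that performed best. Their simulations also suggest that statistical information about other agents shortens learning considerably.

This leaves two questions. How much faster could a different rule be on the same games? And how much is additional information worth? We answer both, up to constant factors, for a fixed number of actions, a fixed Lipschitz constant, and a fixed small accuracy. Throughout, agents have noisy payoffs, a common clock, and only private randomness.

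We allow two kinds of additional information. In each round, with probability $q$ an agent sees the action of a random agent. With probability $r$ he sees a noisy payoff for every action.

Consider an agent who relies on his own payoff samples. He needs about $\eta^{-2}$ of them to resolve a difference of $\eta$. The population cannot explore at a rate much above $\eta$ without changing the best replies. Samples of an unused action therefore arrive at a rate of about $\eta+r$, which suggests a learning time of

$$\tau=\frac1{\eta^2(\eta+r)}.$$

For stage learning with $r=0$, we prove that a time of this order is necessary. The best rule needs only the cube root of it. Put

$$T_0=\tau^{1/3},\qquad T^*=T^*(\eta,q,r)=\frac{\ln(1+qT_0)}{q},$$

with $T^*=T_0$ when $q=0$. Our main theorem says that **the optimal worst-case time to settle at an approximate equilibrium is $\Theta(T^*)$, uniformly in $\eta$, $q$, and $r$.** For small $\eta$, the extreme cases are as follows.

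| Feedback in each round | Optimal time |
|---|---|
| Own payoff ($q=r=0$) | $\Theta(\eta^{-1})$ |
| A noisy payoff for every action ($q=0$, $r=1$) | $\Theta(\eta^{-2/3})$ |
| Own payoff and one sampled action ($q=1$, any $r$) | $\Theta(\log(1/\eta))$ |

The cube root comes from balancing two quantities. After $T$ rounds of sampling, agents' opinions about a close comparison lean the right way by about $\sqrt{T/\tau}$. In another $T$ rounds, the population can use the payoffs of the unknown game to amplify a lean of about $1/T$ into near unanimity. These quantities meet when $T^3=\tau$. Sampled actions let a lean grow exponentially at a rate of order $q$, which accounts for the logarithm.

For the lower bound, we construct for each rule a game whose payoffs are constant within distance $\Theta(1/T)$ of every state the population visits, so that smaller leans have no effect on payoffs. A fixed-point argument makes the same game leave the population out of equilibrium in round $T$. We then enforce convergence of best replies by a change too small for the population to detect in time.

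## 2. Related Work

The closest work is that of Kash, Friedman, and Halpern [9], which builds on the stage learners of Friedman and Shenker [7]. We use their games, their convergence hypothesis, and their method of comparing actual play with a nearby best-reply sequence. They prove convergence in finitely many stages but no lower bound. We know of no earlier determination of the optimal dependence on $\eta$ in any of our feedback models.

Later rates for large games concern other settings. Babichenko [1] gives a best-reply dynamic that reaches approximate equilibrium in $O(n\log n)$ steps in $n$-player anonymous games with two actions and small influence. Goldberg and Turchetta [8] study a central algorithm that queries payoffs. Yardim, Cayci, and He [15] analyze independent learners under both own-payoff and full feedback, assuming a monotone payoff operator, as in congestion models. Fiegel et al. [6] prove last-iterate lower bounds for uncoupled bandit learners in two-player zero-sum games. Their parameter is the accuracy, which we hold fixed.

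The idea that continuity obstructs decisions in bounded time is Lamport's Buridan's principle [10]. Liu and Sellke [12] use topological obstructions to prove gap-dependent lower bounds for multiplayer bandits without communication. There, one player's actions do not affect another's observations. In our games they do, and the lower bound must control this channel. Milionis et al. [13] and Soleymani et al. [14] give topological obstructions to the asymptotic convergence of game dynamics. In our class convergence is possible, and the question is its speed.

Our algorithm borrows two ideas. Amplifying a weak bias by repeated majorities is standard in distributed computing [2, 5], and Lazarsfeld and Alistarh [11] apply opinion dynamics to bandit learning. Signaling through rewards is familiar from multiplayer bandits with collisions [3]. We need to signal through an unknown Lipschitz function that may be flat at any given point. The probabilistic tools are Hoeffding's inequality and the basic properties of relative entropy [4].

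## 3. Theoretical Results

### 3.1 Games and Feedback

There are countably many agents and a set $A$ of $k\ge2$ actions. A game has a utility function $u:A\times\Delta(A)\to[0,1]$ satisfying

$$|u(a,\rho)-u(a,\rho')|\le K\|\rho-\rho'\|_1,$$

where $K\ge1$. We identify an action with the distribution concentrated on it and write $\mu$ for the uniform distribution.

Let $\rho_t$ be the distribution of actions in round $t=1,2,\dots$. An agent who plays $a$ in that round observes:

- a random payoff in $[0,1]$ with mean $u(a,\rho_t)$;
- with probability $q$, an *action sample* drawn from $\rho_t$;
- with probability $r$, a *payoff report*, containing a fresh payoff with mean $u(a',\rho_t)$ for every $a'\in A$.

All these draws are independent.

A *learning rule* maps an agent's history of actions and observations to a mixed action. It may depend on all the parameters, including $\eta$, but not on the game. Every agent runs the rule with independent private randomness. This includes rules in which agents choose different roles at random. As in [9], the strong law of large numbers identifies fractions of agents with probabilities. Thus $\rho_t$ is the law of one agent's action, and the sequence $(\rho_t)$ is deterministic.

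We measure distance from equilibrium by the average gain from switching to a best reply:

$$\operatorname{gap}(\rho)=\max_a u(a,\rho)-\sum_a\rho(a)u(a,\rho).$$

This function is $3K$-Lipschitz. A rule *$\varepsilon$-settles by round $T$* on a class of games if $\operatorname{gap}(\rho_t)\le\varepsilon$ for all $t\ge T$ in every game of the class.

Constants, including those in asymptotic notation, may depend on $k$, $K$, and $\varepsilon$. They never depend on $\eta\in(0,1]$, on $q,r\in[0,1]$, or on the game.

We record some properties of $T^*$:

$$\ln(1+T_0)\le T^*\le T_0,\qquad T^*e^{qT^*/2}\le T_0\le T^*e^{qT^*}.\tag{1}$$

The first pair holds because $T^*$ decreases in $q$. The second follows from $T_0=(e^{qT^*}-1)/q$ and $e^{y/2}\le(e^y-1)/y\le e^y$ for $y>0$. Also $(2\eta^2)^{-1/3}\le T_0\le1/\eta$. Hence $T^*=\Omega(1+\ln(1/\eta))$.

### 3.2 Best-Reply Dynamics

Let $\mathit{ABR}_\eta(\pi)$ be the set of actions whose utility against $\pi$ is within $\eta$ of the maximum. Following [9], an *$\eta$-best-reply sequence* starts at $\pi_0=\mu$ and satisfies $\operatorname{supp}\pi_{j+1}\subseteq\mathit{ABR}_\eta(\pi_j)$. We call a game *$\eta$-convergent* if every such sequence is eventually constant.

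The definition puts no explicit limit on how long convergence takes. Halving the margin gives a limit that does not depend on $\eta$.

**Lemma 3.1.** *In an $\eta$-convergent game, every $(\eta/2)$-best-reply sequence has $\pi_{2^k}=a^*$ for some action $a^*$ with $\mathit{ABR}_{\eta/2}(a^*)=\{a^*\}$.*

*Proof.* There are only $2^k-1$ possible supports, so $\pi_i$ and $\pi_j$ have the same support for some $1\le i<j\le2^k$. Following $\pi_0,\dots,\pi_{i-1}$ with endless repetitions of $\pi_i,\dots,\pi_{j-1}$ gives another $(\eta/2)$-best-reply sequence. It must converge, so $\pi_i=\pi_{j-1}$. Hence $\pi_i$ is supported on $S=\mathit{ABR}_{\eta/2}(\pi_i)$.

Suppose $|S|\ge2$. Choose $\pi'\ne\pi_i$ supported on $S$ with $\|\pi'-\pi_i\|_1\le\eta/(4K)$. Then $S\subseteq\mathit{ABR}_\eta(\pi')$, so an $\eta$-best-reply sequence can alternate between $\pi_i$ and $\pi'$ forever. This is a contradiction.

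Thus $S=\{a^*\}$, and every term from $\pi_i$ on equals $a^*$. ∎

### 3.3 Stage Learners

With two actions, a stage learner has an exploration rate $\xi\in(0,1/2]$ and a stage length $L$. He initially holds a uniformly random action. In each round he plays the action he does not hold with probability $\xi$. After each stage he adopts the action with the higher average payoff in that stage, an unplayed action counting as zero. In [9], $L=\lceil\xi^{-2}\rceil$. We allow any $L$.

**Proposition 3.2.** *There are absolute constants $\varepsilon_1,\eta_1>0$ with the following property. If $\eta<\eta_1$ and stage learning $\varepsilon_1$-settles by round $T$ on the two-action $\eta$-convergent games with $K=1$, then $T>L>10^{-5}\eta^{-3}$.*

*Proof.* Let $x$ be the fraction of agents playing action 1. We use games in which action 1 pays exactly $1/2$, while action 0 pays $1/4$ or $3/4$ with mean $1/2-f(x)$, where $0\le f\le1/8$. The gap is $(1-x)f(x)$.

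Let $N\sim\mathrm{Bin}(L,\xi)$ count an agent's explorations in a stage. An agent holding 1 switches if more than half of them pay $3/4$. Given $N\ge1$, this has probability at least $1/4$ when $f=0$. For general $f$, each sample has relative entropy at most $16f^2$ from the fair one. By Pinsker's inequality, he switches with probability at least

$$\tfrac14\Pr(N\ge1)-3f\,\mathbb E\sqrt N.\tag{2}$$

By the Chernoff and Hoeffding bounds, there is an absolute $C\ge5$ such that, if $\xi L\ge C$ and $f=1/8$ during a stage, at least 99% of the agents end the stage holding 1. We distinguish three cases.

*Case 1: $\xi>1/100$.* With $f\equiv1/8$, the gap always exceeds $1/800$.

*Case 2: $\xi\le1/100$ and $\xi L<C$.* Take $f\equiv f_0=1/(48\sqrt C)$ and put $\theta=\min(1,\xi L)$. Then $\Pr(N\ge1)\ge\theta/2$ and $\mathbb E\sqrt N\le\theta\sqrt C$. By (2), an agent leaves action 1 with probability at least $\theta/16$. He leaves action 0 only if he explores, which has probability at most $\theta$. The fraction $y_j$ holding 0 in stage $j$ therefore satisfies

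$$y_{j+1}-y_j\ge\theta(1-17y_j)/16.$$

So $\limsup y_j\ge1/17$, and the gap exceeds $f_0/20$ infinitely often.

*Case 3: $\xi\le1/100$, $\xi L\ge C$, and $L\le10^{-5}\eta^{-3}$.* Let $f=1/8$ on $[0,0.85]$, let it fall linearly to zero at $0.95$, and let $f(x)=\max(0,2\eta-(1-x))$ on $[0.95,1]$.

A stage with $x\le0.85$ is followed by one with $x\ge0.98$. Now consider a stage with $x\ge0.95$. Since $x\le1-\xi$, either $f(x)=0$, or $\xi<2\eta$ and $f(x)\le2\eta$. In both cases (2) is at least

$$0.99/4-6\eta\sqrt{2\eta L}\ge0.22.$$

At least 95% of the agents hold 1, so the next stage has $x\le0.85$. Play starts at $x=1/2$, and the gap is therefore at least $0.15/8$ in every other stage.

For small $\eta$, all these games have $f(1/2)>\eta$ and $f(1)>\eta$, so they are $\eta$-convergent. Each $f$ is 2-Lipschitz, so $K=1$. Take $\varepsilon_1=f_0/20$. Settling excludes all three cases, so $L>10^{-5}\eta^{-3}$. Finally, with $f\equiv1/8$ the gap is $1/16$ throughout the first stage, so $T>L$. ∎

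### 3.4 A Lower Bound for All Learners

Name two of the actions 0 and 1, and put

$$x(\rho)=\rho(1)+\tfrac12\sum_{a\ne0,1}\rho(a).$$

Then $x(\mu)=1/2$, $\rho(0)\le1-x(\rho)$, and $|x(\rho)-x(\rho')|\le\frac12\|\rho-\rho'\|_1$.

For $f:[0,1]\to[-1/4,1/4]$, let $\Gamma_f$ be the game with payoffs in $\{0,1\}$ and

$$u(1,\rho)=\tfrac12,\qquad u(0,\rho)=\tfrac12-f(x(\rho)),\qquad u(a,\rho)=0\quad(a\ne0,1).$$

If $f$ is 2-Lipschitz, then $\Gamma_f$ is 1-Lipschitz. Writing $x=x(\rho)$, we have

$$\operatorname{gap}(\rho)\ge\begin{cases}(1-x)f(x)&\text{if }f(x)\ge0,\\ x\,|f(x)|&\text{if }f(x)<0.\end{cases}\tag{3}$$

We start from two families of piecewise linear functions, indexed by $s\in[0,1]$ and specified by their values at five points.

| $x$ | $0$ | $1/2$ | $2/3$ | $5/6$ | $1$ |
|---|---|---|---|---|---|
| $P_s(x)$ | $1-2s$ | $1$ | $1-2s$ | $1$ | $1$ |
| $Q_s(x)$ | $-1$ | $1$ | $-1$ | $2s-1$ | $2s-1$ |

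The next lemma uses only the following properties.

1. Both families take values in $[-1,1]$, are jointly continuous, and are 12-Lipschitz in $x$. Moreover, $P_1=Q_1$.
2. $P_s(5/6)=1$ for all $s$, and $P_0=1$ on $[0,5/6]$.
3. $Q_s(2/3)=-1$ for all $s$, and $Q_0=-1$ on $[2/3,1]$.

Intuitively, a successful rule must finish above $5/6$ along the first family and below $2/3$ along the second. It cannot do both, because the families meet. We also want the game to be flat around the trajectory of play, which itself depends on the game. To get both properties, we flatten around two trajectories at once.

**Lemma 3.3.** *Fix a rule and an integer $T\ge1$, and let $w=1/(96T)$. There are a member $F$ of one of the families and a nondecreasing $(24/23)$-Lipschitz map $\varphi$ of $[0,1]$ onto itself such that $f=(F\circ\varphi)/12$ has the following properties, where $x_t=x(\rho_t)$ is the trajectory in $\Gamma_f$.*

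*(a) $|f-F/12|\le1/24$ everywhere.*

*(b) For each $t\le T$, $f$ is constant on $[x_t-w,x_t+w]\cap[0,1]$.*

*(c) Either $x_T\le5/6$ and $f(x_T)\ge1/24$, or $x_T\ge2/3$ and $f(x_T)\le-1/24$.*

*Proof.* For $v\in[-1/12,1/12]^T$, run the rule with the mean payoff of action 0 set to $1/2-v_t$ in round $t$, regardless of play. The other payoffs are as in $\Gamma_f$, and action samples still come from the current action distribution. Let $m(v)\in[0,1]^T$ be the resulting trajectory of $x$. There are finitely many histories, and by induction on $t$ their probabilities are polynomials in $v$. Thus $m$ is continuous, and $m_t(v)$ depends only on $v_1,\dots,v_{t-1}$.

For $y,z\in[0,1]^T$, let $U$ be the set of points of $[0,1]$ within $w$ of some $y_t$ or $z_t$. Its Lebesgue measure satisfies $|U|\le4Tw=1/24$. Define

$$\varphi(x)=\frac{|[0,x]\setminus U|}{1-|U|}.$$

This map is nondecreasing, onto, $(24/23)$-Lipschitz, and constant on each interval of $U$. It is jointly continuous in $(x,y,z)$. Since $\varphi(x)-x=\varphi(x)|U|-|U\cap[0,x]|$, we have $|\varphi(x)-x|\le1/24$. This gives (a) for any $F$ in the families.

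Let $H=\max(5/6-y_T,\;z_T-2/3)$. Consider the continuous self-map of $[0,1]^{2T+1}$ given by

$$\begin{aligned}
y&\mapsto m\big((P_s(\varphi(y_t))/12)_{t\le T}\big),\\
z&\mapsto m\big((Q_s(\varphi(z_t))/12)_{t\le T}\big),\\
s&\mapsto\min(1,\max(0,s-H)).
\end{aligned}$$

Brouwer's theorem gives a fixed point. By induction on $t$, at this point $y$ is the trajectory in the game defined by $(P_s\circ\varphi)/12$, and $z$ is the trajectory in the game defined by $(Q_s\circ\varphi)/12$. Both games satisfy (b).

If $s=1$, the games coincide, so $y=z$. Then $H\ge1/12$, and $s=1$ is not fixed. Hence $s<1$. The last equation now forces either $H=0$, or $H>0$ and $s=0$.

Suppose $H=5/6-y_T$. Then either $y_T=5/6$, or $y_T<5/6$ and $s=0$. In both cases $P_s(y_T)=1$, so (a) gives (c) with $F=P_s$. Otherwise $H=z_T-2/3$. The same reasoning gives $z_T\ge2/3$ and $Q_s(z_T)=-1$, and we take $F=Q_s$. ∎

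The game just constructed need not be $\eta$-convergent. We repair it by changing the payoff of action 0 only where almost nobody plays that action. Relative entropy then bounds the effect on the population.

**Theorem 3.4.** *For every $k\ge2$, every learning rule, and every integer $1\le T\le T^*/150$, there is a 1-Lipschitz $\eta$-convergent game with $k$ actions in which $\operatorname{gap}(\rho_T)>1/200$. This game has a unique $\eta$-best-reply sequence, which converges in at most two steps.*

*Proof.* The hypothesis and (1) give

$$\eta\le1/150,\qquad T^3e^{qT}\le\tau/150^3.\tag{4}$$

Take $f$ from Lemma 3.3. Since $F(1/2)=1$, we have $f(1/2)\ge1/24>\eta$. Define a function $B$ as follows.

- If $f(1)<-\eta$, let $B=0$. In this case $F$ is some $Q_s$, so $f(0)=-1/12$. The only $\eta$-best-reply sequence of $\Gamma_{f+B}$ is $\mu,1,0,0,\dots$.
- Otherwise let $B(x)=\max(0,\,3\eta-(1-x)/2)$. Then $(f+B)(1)\ge2\eta$, and the only $\eta$-best-reply sequence of $\Gamma_{f+B}$ is $\mu,1,1,\dots$.

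In both cases $f+B$ is 2-Lipschitz, so $\Gamma_{f+B}$ is a game of the required kind.

Use primes for play in $\Gamma_{f+B}$ and unprimed symbols for play in $\Gamma_f$. Let $D_t$ be the relative entropy of an agent's history before round $t$ in $\Gamma_{f+B}$ with respect to that in $\Gamma_f$. Thus $D_1=0$. The rule is the same in both games, so data processing and Pinsker's inequality give

$$\mathrm{KL}(\rho'_t\,\|\,\rho_t)\le D_t,\qquad|x'_t-x_t|\le\sqrt{D_t/2}.\tag{5}$$

Suppose $|x'_t-x_t|\le w$. By Lemma 3.3(b), the two mean payoffs of action 0 in round $t$ differ by exactly $B(x'_t)\le3\eta$. The unprimed mean $p$ lies in $[5/12,7/12]$. One payoff sample of action 0 therefore contributes relative entropy at most

$$\frac{B(x'_t)^2}{p(1-p)}\le45\eta^2.$$

This contribution vanishes unless $1-x'_t<6\eta$, in which case $\rho'_t(0)<6\eta$. Payoffs of other actions contribute nothing. By (5), an action sample contributes at most $D_t$. The chain rule yields

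$$D_{t+1}\le D_t+45\eta^2(6\eta+r)+qD_t\le(1+q)D_t+270/\tau.\tag{6}$$

If (6) holds in all rounds before some $t\le T$, then (4) gives

$$D_t\le\frac{270\,Te^{qT}}{\tau}\le\frac{270}{150^3T^2}<2w^2.$$

By (5), $|x'_t-x_t|\le w$. Induction establishes this inequality for every $t\le T$.

In particular $f(x'_T)=f(x_T)$ and $|x'_T-x_T|\le1/96$. Also $0\le B\le1/48$. In the two cases of Lemma 3.3(c), inequality (3) bounds $\operatorname{gap}(\rho'_T)$ below by $\frac{15}{96}\cdot\frac1{24}$ and by $\frac{63}{96}\cdot\frac1{48}$, respectively. Both exceed $1/200$. ∎

### 3.5 Amplified Comparisons

We now construct a rule that matches the lower bound. Its main component lets almost every agent compare two actions to precision $O(\eta)$ in $O(T^*)$ rounds. An agent can replace a payoff $p$ by a private coin with mean $p$, so we assume that payoffs lie in $\{0,1\}$.

The agents first look for a payoff that responds to their collective behavior. Let $\varepsilon\in(0,1)$ and $d=\varepsilon/20$. Fix a finite set $\mathcal N$ of full-support distributions that contains $\mu$ and has a member within distance $d/K$ of every distribution. Let $\lambda>0$ be the smallest probability occurring in $\mathcal N$. Put

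$$V=\max_{a\in A,\ \sigma\in\mathcal N}|u(a,\sigma)-u(a,\mu)|.$$

Call the game *responsive* if $V\ge d$. Games that are not responsive are easy, and we deal with them in Section 3.6.

If an agent uses a mixed action $\nu$ of full support, his *$a$-reading* is his payoff divided by $\nu(a)$ if he played $a$, and zero otherwise. Its conditional mean is $u(a,\rho_t)$.

**Calibration.** Let $M$ be an integer to be chosen later. For each $\sigma\in\mathcal N$, everyone plays $\sigma$ for $M$ rounds. Each agent averages his readings to get estimates $\hat u(a,\sigma)$. Call him *accurate* if all his errors are at most $d/8$. By Hoeffding's inequality, for large $M$ all but an $e^{-\Omega(M)}$ fraction are accurate.

Each agent selects as his *channel* a pair $(a,\sigma)$ maximizing $|\hat u(a,\sigma)-\hat u(a,\mu)|$. Let $\hat V$ be this maximum and $\chi\in\{\pm1\}$ the sign of the difference. For an accurate agent, $|\hat V-V|\le d/4$. If the game is also responsive, then

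$$\chi\,\big(u(a,\sigma)-u(a,\mu)\big)\ge d/2.\tag{7}$$

Different agents may select different channels.

The payoff on a channel changes somewhere between $\mu$ and $\sigma$, but the agents do not know where. They therefore sweep the whole segment.

**Lemma 3.5.** *There are constants $C_1,c_1,M_0>0$ such that the following holds in a responsive game after calibration with $M\ge M_0$. Suppose each agent holds a number $b\in[-1,1]$, and the population mean $\beta$ satisfies $|\beta|\ge C_1/M$. Then in $O(M)$ rounds, using only their own payoffs, all but an $e^{-c_1M}$ fraction of the agents can determine the sign of $\beta$.*

*Proof.* Let $\kappa=\min(\lambda/2,\,d/(16K))$. For $\sigma\in\mathcal N$ and $y\in[-\kappa,1+\kappa]$, put $\sigma^y=(1-y)\mu+y\sigma$. This is a distribution with all coordinates at least $\lambda/2$.

A *sweep* has two rounds for each $\sigma\in\mathcal N$ and each $j=0,\dots,M-1$. An agent plays $\sigma^{j/M+\kappa b}$ in the first and $\sigma^{j/M}$ in the second. The population distributions are thus $\sigma^{j/M+\kappa\beta}$ and $\sigma^{j/M}$. An agent with channel $(a,\sigma)$ takes his $a$-readings $Y_j,Y'_j$ from the rounds for $\sigma$ and computes

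$$S=\frac\chi M\sum_{j=0}^{M-1}(Y_j-Y'_j).$$

Condition on his history before the sweep. The readings are then independent and bounded by $2/\lambda$, so

$$\Pr(|S-\mathbb ES|\ge z)\le2e^{-\Omega(Mz^2)}.\tag{8}$$

Assume $\beta>0$; the other case is symmetric. The function $g(y)=u(a,\sigma^y)$ is $2K$-Lipschitz. Comparing a Riemann sum with its integral gives

$$\begin{aligned}
\mathbb ES&\ge\chi\int_0^1\big(g(y+\kappa\beta)-g(y)\big)\,dy-\frac{4K}M\\
&=\chi\int_0^{\kappa\beta}\big(g(1+y)-g(y)\big)\,dy-\frac{4K}M.
\end{aligned}$$

For an accurate agent, (7) shows that $\chi(g(1+y)-g(y))\ge d/2-4K\kappa\ge d/4$ on the last interval. Put $c_0=\kappa d/8$ and $C_1=4K/c_0$. For such an agent we obtain

$$\mathbb ES\ge c_0\beta.\tag{9}$$

After the sweep, each agent replaces $b$ by $M^{1/3}S$, truncated to $[-1,1]$. To bound the new mean, put

$$z=\min(c_0M^{1/3}\beta,\,1/2),\qquad W=M^{1/3}(S-\mathbb ES).$$

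An accurate agent's new number is at least the truncation of $z+W$. The variable $W$ has mean zero and is $O(M^{1/3})$ in absolute value. Truncation matters only if $|W|>1/2$, which by (8) has probability at most $2e^{-\Omega(M^{1/3})}$. Including the inaccurate agents, the new population mean is at least

$$z-O(M^{1/3})e^{-\Omega(M^{1/3})}-e^{-\Omega(M)}.$$

Since $z=\Omega(M^{-2/3})$, this is at least $z/2$ when $M_0$ is large. In particular it is again at least $C_1/M$.

After three sweeps, the mean is at least the constant $\min((c_0/2)^3C_1,\,1/4)$. The agents perform a fourth sweep and output the sign of $S$. By (8) and (9), an accurate agent errs with probability $e^{-\Omega(M)}$. Adding the inaccurate agents proves the lemma. ∎

It remains to produce a bias of order $1/T^*$ in favor of the better action. Put

$$\gamma=\frac\eta{4k},\qquad\delta=\frac{d\eta}{16K}.$$

**Lemma 3.6.** *There is a choice of $M=O(T^*)$ for which at most a $\delta$ fraction of agents are inaccurate and the following holds in every responsive game. Suppose each agent stores an action, and the stored actions have distribution $\pi$. For any two actions $a,a'$, there is a procedure lasting $O(T^*)$ rounds that gives each agent a verdict on which is better. If $|u(a,\pi)-u(a',\pi)|>\gamma$, all but a $\delta/k^2$ fraction of the verdicts are correct.*

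*Proof.* By symmetry, suppose that $a$ is better by more than $\gamma$. The procedure has three steps.

*Step 1: form opinions.* This step lasts $L=\lceil T^*\rceil$ pairs of rounds. A *trial* consists of one payoff sample for $a$ and one for $a'$.

- If $r\ge\eta$, agents play their stored actions. A payoff report in the first round of a pair supplies a trial.
- If $r<\eta$, let $\xi=\gamma/(8K)$. In each pair of rounds, with probability $\xi$ an agent obtains a trial by playing $a$ and $a'$ in random order. Otherwise he plays his stored action.

In either case an agent has $N\sim\mathrm{Bin}(L,p)$ trials, where $p=\Theta(\eta+r)$. The population distribution is the same in every round and is within $\gamma/(4K)$ of $\pi$. So the difference $\Delta$ between the two mean payoffs is at least $\gamma/2$.

Score a trial $+1$ if $a$ paid more, $-1$ if $a'$ paid more, and by a fair coin otherwise. The score has mean $\Delta$. The agent's *opinion* $b$ is the majority of his scores. He discards one score if $N$ is positive and even, and uses a fair coin if $N=0$.

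For $n=2j+1$ scores, the expected majority vanishes at $\Delta=0$, and its derivative in $\Delta$ is

$$n\binom{2j}j4^{-j}(1-\Delta^2)^j.$$

This is nonnegative, and it is $\Omega(\sqrt n)$ for $0\le\Delta\le n^{-1/2}$. The expected majority is therefore $\Omega(\min(1,\Delta\sqrt n))$.

If $pL\le1$, then $N\ge1$ with probability at least $pL/2$. If $pL>1$, then $N\ge\lfloor pL\rfloor$ with probability at least $1/2$. With $\psi(y)=\min(y,\sqrt y)$, the mean opinion thus satisfies

$$\beta=\Omega\big(\min(1,\eta\,\psi(pL))\big).$$

Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $\psi(pL)\ge(T^*/T_0)\,\psi(pT_0)$. Moreover, $(\eta+r)T_0\ge1$ and $\eta\sqrt{(\eta+r)T_0}=1/T_0$. Hence

$$\beta=\Omega\big(\min(1,T^*/T_0^2)\big).\tag{10}$$

*Step 2: use action samples.* Skip this step if $qT^*<1$. Otherwise run $12\lfloor qT^*\rfloor$ phases of $\lceil3/q\rceil$ rounds, which takes at most $48T^*$ rounds.

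During a phase, each agent displays his opinion by playing $a$ for $+1$ and $a'$ for $-1$. If he receives at least three action samples, he adopts the majority of the first three at the end of the phase. This happens with some probability $\theta\ge1/2$, independently of his opinion. The mean opinion becomes

$$\beta+\theta\beta(1-\beta^2)/2.$$

It never decreases, and it grows by a factor of at least $19/16$ while $\beta\le1/2$. Now $(19/16)^{12}>e^2$. Whether or not the step is skipped, (10) and (1) give

$$\beta=\Omega\big(\min(1,e^{2qT^*}T^*/T_0^2)\big)=\Omega(1/T^*).$$

*Step 3: use payoffs.* The constant in the last bound does not depend on $M$. Choose $M=\lceil C_2T^*\rceil$ for a large constant $C_2$. Then $\beta\ge C_1/M$ and $M\ge M_0$. Since $T^*=\Omega(1+\ln(1/\eta))$, we can also ensure that $e^{-c_1M}\le\delta/k^2$ and that at most a $\delta$ fraction of agents are inaccurate. Lemma 3.5 supplies the verdicts. ∎

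### 3.6 Convergence Theorem

The complete rule is as follows.

1. Calibrate, and store a uniformly random action.
2. Run $2^k$ stages. In each stage, compare every pair of actions by Lemma 3.6. Then scan the actions in a fixed order, replacing the current candidate whenever the verdict favors the next action. Store the final candidate for the next stage.
3. If $\hat V<2d$, play a maximizer of $\hat u(\cdot,\mu)$ forever. Otherwise play the stored action forever.

Agents carry out step 2 whether or not the game is responsive.

**Theorem 3.7.** *Fix $k\ge2$, $K\ge1$, and $0<\varepsilon\le1/200$. For all $\eta\in(0,1]$ and $q,r\in[0,1]$, the least $T$ such that some rule $\varepsilon$-settles by round $T$ on the $K$-Lipschitz $\eta$-convergent games with $k$ actions is*

$$\Theta\!\left(\frac1q\ln\!\Big(1+\frac q{\eta^{2/3}(\eta+r)^{1/3}}\Big)\right),$$

*where the expression is read as its limit when $q=0$.*

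*Proof.* The lower bound is Theorem 3.4. The rule above makes its final choice after $O(T^*)$ rounds, so it suffices to bound the gap of the final distribution.

First suppose that the game is responsive. Let $\hat\pi_j$ be the distribution of stored actions after $j$ stages. In the next stage, all but a $\delta$ fraction of agents have correct verdicts on every pair whose utilities against $\hat\pi_j$ differ by more than $\gamma$. For such an agent, the candidate is within $\gamma$ of optimal just after he considers a best reply. Each later step of the scan loses at most $\gamma$. He therefore stores a member of $\mathit{ABR}_{\eta/4}(\hat\pi_j)$.

Let $\pi_0=\mu$, and let $\pi_{j+1}$ be $\hat\pi_{j+1}$ conditioned on that set. Then $\|\pi_j-\hat\pi_j\|_1\le2\delta$ for all $j$. Since $4K\delta\le\eta/4$,

$$\operatorname{supp}\pi_{j+1}\subseteq\mathit{ABR}_{\eta/4}(\hat\pi_j)\subseteq\mathit{ABR}_{\eta/2}(\pi_j).$$

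So $\pi_0,\dots,\pi_{2^k}$ begins an $(\eta/2)$-best-reply sequence. By Lemma 3.1, all but a $\delta$ fraction of agents finish step 2 storing the same action $a^*$, which is a best reply to itself.

Now consider an arbitrary game. If $V\ge3d$, the game is responsive and every accurate agent keeps his stored action. All but a $2\delta$ fraction then play $a^*$, and the gap is at most $3K\cdot4\delta\le d$.

If $V<3d$, the choice of $\mathcal N$ gives $|u(a,\rho)-u(a,\mu)|\le4d$ for all $a$ and $\rho$. An accurate agent's maximizer of $\hat u(\cdot,\mu)$ is then a $9d$-best reply to every distribution. When $V<d$, every accurate agent plays this maximizer. When $d\le V<3d$, the game is responsive, and $a^*$ is a $16d$-best reply to every distribution. In both cases all but a $2\delta$ fraction play a $16d$-best reply to the final distribution. Its gap is at most $16d+2\delta\le\varepsilon$. ∎

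## 4. Discussion

#### Strategic Complementarities

Games with monotone best replies are among the main examples in [9]. Say that a two-action game has *strategic complementarities* if $u(1,\rho)-u(0,\rho)$ is nondecreasing in $\rho(1)$. In these games the only comparison needed is at $\mu$, where both actions are already in use. Payoff reports then make no difference to the rate.

**Corollary 4.1.** *Fix $K\ge1$ and $0<\varepsilon\le1/200$. On the two-action $\eta$-convergent games with strategic complementarities, the optimal settling time is $\Theta(T^*(\eta,q,1))$ for every $r$. With own payoffs alone, it is $\Theta(\eta^{-2/3})$.*

*Proof.* For the upper bound, $\mathit{ABR}_{\eta/2}(\mu)$ consists of a single action $a^*$. Otherwise the sequence $\mu,\mu,\dots$ would contradict Lemma 3.1. By monotonicity, $a^*$ is a best reply to itself. Replace step 2 of the rule by one comparison, in whose first step every agent plays the two actions in random order in each pair of rounds. The population distribution is exactly $\mu$, and $p=1$. The analysis for $r=1$ applies.

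For the lower bound, change the values at $1/2$ to $P_s(1/2)=1-2s$ and $Q_s(1/2)=-1$. Properties 1–3 still hold, and Lemma 3.3 now gives a nondecreasing $f$. Let $B=0$ if $f(1/2)<-\eta$, and $B\equiv3\eta$ otherwise. Then $\Gamma_{f+B}$ has strategic complementarities, and its unique $\eta$-best-reply sequence converges in one step. Payoffs and reports contribute relative entropy at most $90\eta^2$ per round. Thus (6) holds with $\tau$ evaluated at $r=1$, and the rest of the proof of Theorem 3.4 is unchanged. ∎

#### Agents Who Do Not Learn

The analysis in [9] tolerates a small fraction of agents who follow fixed strategies, provided that the fraction is at most a small multiple of $\eta/K$. No rule with a uniform time bound can improve this linear dependence on $\eta$, even when $q=r=1$.

**Corollary 4.2.** *Let $\eta\le1/150$, and suppose that a $6\eta$ fraction of the agents always play action 0. For every rule used by the others and every $T$, some 1-Lipschitz $\eta$-convergent game has $\operatorname{gap}(\rho_T)>1/200$. The agents who do not learn contribute less than $\eta$ to this gap.*

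*Proof.* Regard the whole population as following one rule that initially assigns roles at random. Construct $f$ and $B$ as in Theorem 3.4. Since $x_t\le1-6\eta$ in every round, $B(x_t)=0$. The trajectories in $\Gamma_f$ and $\Gamma_{f+B}$ therefore coincide, whatever the value of $T$. Lemma 3.3(c) and (3) give the gap. An agent playing action 0 loses at most $1/12$, so the fixed agents contribute at most $\eta/2$. ∎

#### Model Assumptions

The lower bound concerns a deadline. The hard game depends on the rule and on $T$, and we make no claim about play averaged over rounds. The proof uses independent payoff noise and the absence of a common random signal. Its games are nonlinear in $\rho$, so it does not determine the optimal time for the subclass of random matching games. As in [9], best-reply sequences start at the uniform distribution. Requiring convergence from every starting point defines a smaller class, to which only our upper bound is shown to apply.

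The upper bound assumes that agents know a valid margin $\eta$ and follow the protocol, including the rounds spent signaling. Its constant is exponential in $k$, and we have not optimized its dependence on $k$, $K$, or $\varepsilon$.

## 5. Conclusion

Convergence of best replies with margin $\eta$ lets an infinite population learn in finite time. For fixed $k$, $K$, and small $\varepsilon$, we have determined that time up to a constant factor. With own payoffs alone, the $\Omega(\eta^{-3})$ rounds required by stage learning can be reduced to order $\eta^{-1}$, and no further.

The formula also tells a designer when additional information is worth supplying. Payoff reports improve the order of the learning time only when $r\gg\eta$, and on their own they cannot take it below $\eta^{-2/3}$. Action samples improve it only when $q\gg1/T_0$, but at a constant frequency they make it logarithmic.
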